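# A Short Proof of Equilibrium Uniqueness in a Federated Data Marketplace with Capped Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. (SIGMOD 2024) model a data marketplace with differentially private federated learning as a three-stage Stackelberg game and state that it has a unique subgame perfect equilibrium. Their argument goes through Karush-Kuhn-Tucker case analyses, Brouwer's theorem, second-derivative computations, and Rosen's theorem. We give a short proof that needs none of these. It rests on one observation: a price-setting data owner's payoff is strictly increasing in its own price. Suppose that the model requester's problem is feasible and that prices lie in fixed compact intervals, as in the original statement. Then the highest price is strictly dominant, and the theorem follows. We also treat the reading in which an owner's highest price is the point where demand falls to its minimum, which depends on the other prices. In that reading, an equilibrium exists if and only if the quality constraint can be met while all price-setting owners sell their minimum. It is then unique and is the limit of exact best-response iteration. The concavity of the price-setting owners' payoffs, asserted in the original argument, fails in general and is not needed.

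**Additional Key Words and Phrases:** Data marketplace, Stackelberg game, dominant strategy, subgame perfect equilibrium

## 1 Introduction

### 1.1 Background

In differentially private federated learning (DPFL), data owners help to train a model by reporting noisy gradients. An owner who spends a larger privacy budget adds less noise, which improves the model and costs the owner more. A model requester can therefore treat privacy budget as a good to be bought.

Sun, Wu, Wang, Liu, Luo, and Jin [10] proposed a market for this good with two kinds of sellers. Price-setting owners post their own prices, and price-taking owners respond to prices posted by the requester. The main result of [10] is that the competition among price-setting owners has a unique Nash equilibrium (NE) [10, Theorem 5]. Backward induction then gives a unique subgame perfect equilibrium (SPE) of the whole market.

### 1.2 Motivations and Contributions

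The argument in [10] splits the requester's optimality conditions into cases and differentiates the resulting demand twice. It obtains existence from Brouwer's theorem, argues that payoffs are strictly concave, and appeals to Rosen [8] for uniqueness. This route is long, and its last two steps have gaps (Sections 6 and 7).

The market has a simpler structure. When an owner raises its price, it sells no more than before, so its privacy cost does not rise. Its revenue nevertheless rises strictly. Every price-setting owner therefore charges as much as it is allowed to.

Assuming throughout that the requester's problem is feasible, we make the following contributions:

- ***A Short Proof.*** We prove the uniqueness theorem of [10] for any number of owners, all parameter values, and arbitrary fixed compact price intervals (Theorem 1). The whole proof is Section 4 and the first paragraph of Section 5.1. It uses no lemma of [10] and no equilibrium theorem.
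- ***Price Ranges That Depend on Rivals.*** The price intervals in [10] can also be read as moving with the other owners' prices. For this reading we give a necessary and sufficient condition for existence. Under it, we prove uniqueness and identify the equilibrium (Theorem 2).
- ***Convergence.*** Exact best-response iteration converges from any starting point for fixed intervals, and for moving intervals under the same condition (Theorem 3).

### 1.3 Literature Review

*1.3.1 Markets with Price Competition.* The closest work is [10], whose model and theorem we take over. We know of no other proof of that theorem. The three-stage structure with both kinds of sellers appears earlier in the mobile data offloading market of Shah-Mansouri et al. [9]. Hu and Gong [5] and Bo and Chang [2] studied two-stage Stackelberg games for pricing private data. Chaudhury et al. [3] studied competing data sellers who face budget-constrained buyers. These works concern different games.

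*1.3.2 Origins of the Techniques.* Our tools are classical. Solving a separable allocation problem with one multiplier and clipping is standard [1, 7], and the inequality that certifies optimality is Everett's [4]. Demand monotonicity follows from the textbook revealed-preference argument [6]. It is also a textbook fact that a seller facing inelastic demand gains by raising its price. Examining an extreme coordinate, as we do in Sections 5.2 and 5.3, is in the spirit of Yates [11]. Our contribution is to notice that payoffs in this market are monotone, even when budget bounds and the quality constraint bind, and to derive the equilibrium from this fact.

## 2 Preliminaries

We write $\operatorname{med}\{a,u,b\}$ for the median of three numbers. For $a\le b$, it is the point of $[a,b]$ nearest to $u$, and it equals $b$ when $u=\infty$. The median is continuous, is nondecreasing in each argument, and commutes with multiplication by a positive number. It increases strictly when all three arguments increase strictly.

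For $\lambda>0$ and $c\ge0$, the function $\lambda/x+cx^2$ has derivative $(2cx^3-\lambda)/x^2$. Hence its unique minimizer on an interval $[\eta,\epsilon]\subset(0,\infty)$ is

$$
\operatorname{med}\{\eta,\ (\lambda/2c)^{1/3},\ \epsilon\}, \tag{1}
$$

where $\lambda/0=\infty$.

## 3 System Model

### 3.1 Data Owner and Model Requester Modeling

The finite set $\mathcal W$ of data owners is divided into price-setting owners $\mathcal W^s\neq\emptyset$ and price-taking owners $\mathcal W^t$. Owner $w$ has a privacy preference $\alpha_w>0$ and sells a budget $x_w\in[\eta_w,\epsilon_w]$, where $0<\eta_w<\epsilon_w<\infty$.

- ***Data Owners' Payoff.*** A price-setting owner with price $p_w\ge0$ receives the payoff $V_w=p_wx_w^2-\alpha_wx_w^2$. A price-taking owner who is offered the price $r_w$ receives $r_wx_w-\alpha_wx_w^2$.
- ***Model Requester's Profit.*** For a constant $\psi_0$, the requester earns

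$$
\psi_0-\sum_{w\in\mathcal W}\frac1{x_w}-\sum_{w\in\mathcal W^s}p_wx_w^2-\sum_{w\in\mathcal W^t}r_wx_w .
$$

The requester must meet the quality constraint $\sum_{w\in\mathcal W}1/x_w\le S$. The game is defined only if this is possible, so we assume

$$
\sum_{w\in\mathcal W}1/\epsilon_w\le S. \tag{2}
$$

### 3.2 The Price Competition Game

- Stage I: The price-setting owners simultaneously choose $\boldsymbol p=(p_w)_{w\in\mathcal W^s}$.
- Stage II: The requester chooses $x_w$ for $w\in\mathcal W^s$ and $r_w\in[2\alpha_w\eta_w,\,2\alpha_w\epsilon_w]$ for $w\in\mathcal W^t$, subject to the quality constraint.
- Stage III: Each price-taking owner chooses $x_w$.

Strategies are pure, and an SPE is a profile that induces an NE in every subgame. We write $\boldsymbol x(\boldsymbol p)$ for the budgets that result from optimal play in Stages II and III. Lemma 1 shows that they are unique.

It remains to specify the admissible prices in Stage I.

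**Fixed ranges.** Each $p_w$ lies in a nonempty compact interval $[p_w^{\min},p_w^{\max}]\subset[0,\infty)$ with constant endpoints. This is the setting of [10, Theorem 5]: the endpoints are declared to be constants in [10, Lemma 3], and prices are confined to the interval in [10, Remark 1]. We allow arbitrary constants. In particular, the requirement $p_w\ge\alpha_w$ of [10, Eq. (6)] can be absorbed into $p_w^{\min}$.

**Moving ranges.** The upper endpoint in [10] is motivated as the price at which demand falls to $\eta_w$. That price depends on the rivals' prices $\boldsymbol p_{-w}$, and the constraint in [10, Eq. (29b)] can be read accordingly. We therefore also consider ranges whose upper end is the *ceiling*

$$
\bar p_w(\boldsymbol p_{-w})=\inf\{p_w\ge0:\ x_w(p_w,\boldsymbol p_{-w})=\eta_w\},\qquad \inf\emptyset=\infty .
$$

The lower end may be any price not exceeding the ceiling. In an NE, each $p_w$ is admissible given $\boldsymbol p_{-w}$ and is optimal among the admissible prices.

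## 4 Three-Stage Game Formulation

### 4.1 Stage III (Price-taking Data Owners)

The payoff $r_wx_w-\alpha_wx_w^2$ has the unique maximizer $x_w=r_w/(2\alpha_w)$, which lies in $[\eta_w,\epsilon_w]$. Choosing $r_w$ thus amounts to choosing $x_w\in[\eta_w,\epsilon_w]$ and paying $2\alpha_wx_w^2$.

### 4.2 Stage II (Model Requester)

Put $c_w=p_w$ for $w\in\mathcal W^s$ and $c_w=2\alpha_w$ for $w\in\mathcal W^t$. By Section 4.1, the requester minimizes

$$
C_{\boldsymbol p}(\boldsymbol x)=\sum_{w\in\mathcal W}\Big(\frac1{x_w}+c_wx_w^2\Big)
\quad\text{subject to}\quad x_w\in[\eta_w,\epsilon_w],\quad \sum_{w\in\mathcal W}\frac1{x_w}\le S .
$$

Define

$$
X_w(\lambda)=\operatorname{med}\{\eta_w,(\lambda/2c_w)^{1/3},\epsilon_w\},\qquad
F_{\boldsymbol p}(\lambda)=\sum_{w\in\mathcal W}\frac1{X_w(\lambda)} .
$$

The function $F_{\boldsymbol p}$ is continuous and nonincreasing, and it equals $\sum_w1/\epsilon_w\le S$ for large $\lambda$. Hence we can set

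$$
\lambda(\boldsymbol p)=\min\{\lambda\ge1:\ F_{\boldsymbol p}(\lambda)\le S\}.
$$

**Lemma 1.** *For every $\boldsymbol p\ge0$, the requester's unique optimal choice is $x_w(\boldsymbol p)=X_w(\lambda(\boldsymbol p))$, $w\in\mathcal W$.*

*Proof.* Write $\lambda=\lambda(\boldsymbol p)$ and $\boldsymbol X=(X_w(\lambda))_w$. The vector $\boldsymbol X$ is feasible, and by continuity either $\lambda=1$ or $F_{\boldsymbol p}(\lambda)=S$. For any feasible $\boldsymbol x\ne\boldsymbol X$,

$$
C_{\boldsymbol p}(\boldsymbol x)\ \ge\ \sum_w\Big(\frac\lambda{x_w}+c_wx_w^2\Big)-(\lambda-1)S\ >\ \sum_w\Big(\frac\lambda{X_w}+c_wX_w^2\Big)-(\lambda-1)S\ =\ C_{\boldsymbol p}(\boldsymbol X),
$$

where the strict inequality follows from (1). □

### 4.3 Stage I (Price-setting Data Owners)

**Lemma 2.** *For every $w\in\mathcal W^s$ and every $\boldsymbol p_{-w}\ge0$, the payoff $V_w=(p_w-\alpha_w)\,x_w(\boldsymbol p)^2$ is strictly increasing in $p_w\in[0,\infty)$.*

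*Proof.* Let $\boldsymbol p'$ arise from $\boldsymbol p$ by raising $p_w$ to $p_w'>p_w$. Write $\boldsymbol x=\boldsymbol x(\boldsymbol p)$ and $\boldsymbol x'=\boldsymbol x(\boldsymbol p')$.

- *The privacy cost does not rise.* The feasible set does not depend on prices, so $C_{\boldsymbol p}(\boldsymbol x)\le C_{\boldsymbol p}(\boldsymbol x')$ and $C_{\boldsymbol p'}(\boldsymbol x')\le C_{\boldsymbol p'}(\boldsymbol x)$. Adding these gives $(p'_w-p_w)\big((x_w')^2-x_w^2\big)\le0$. Hence $\alpha_w(x'_w)^2\le\alpha_wx_w^2$.

- *The revenue rises strictly.* Raising $p_w$ cannot increase $X_w(\lambda)$, so $F_{\boldsymbol p'}\ge F_{\boldsymbol p}$ and $\lambda(\boldsymbol p')\ge\lambda(\boldsymbol p)$. By Lemma 1, the revenue is

$$
p_wx_w^2=\operatorname{med}\Big\{p_w\eta_w^2,\ \big(p_w\,\lambda(\boldsymbol p)^2/4\big)^{1/3},\ p_w\epsilon_w^2\Big\}.
$$

  All three entries increase strictly from $\boldsymbol p$ to $\boldsymbol p'$, and therefore so does the median. □

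## 5 Equilibrium Analysis

### 5.1 Existence and Uniqueness with Fixed Ranges

**Theorem 1.** *Assume (2). With fixed price ranges, the price competition has exactly one NE, namely $p_w=p_w^{\max}$ for all $w\in\mathcal W^s$, and the three-stage game has exactly one SPE.*

*Proof.* By Section 4.1 and Lemma 1, optimal play in Stages III and II exists and is unique after every history. Given this play, Lemma 2 makes $p_w^{\max}$ strictly dominant for each price-setting owner. □

This completes the proof of the main theorem of [10]. The rest of the section goes beyond it.

### 5.2 Existence and Uniqueness with Moving Ranges

For $w\in\mathcal W^s$, use the normalized price $z_w=2\eta_w^3p_w$. Then $X_w(\lambda)=\eta_w$ exactly when $\lambda\le z_w$. By Lemma 1,

$$
x_w(\boldsymbol p)=\eta_w\iff\lambda(\boldsymbol p)\le z_w\iff z_w\ge1\ \text{ and }\ F_{\boldsymbol p}(z_w)\le S. \tag{3}
$$

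In $F_{\boldsymbol p}(z_w)$, the term of owner $w$ is $1/\eta_w$ and the other terms are continuous in $z_w$. The last condition in (3) is therefore closed, so a finite ceiling is attained.

Next define the price-independent quantities

$$
G(\lambda)=\sum_{w\in\mathcal W^s}\frac1{\eta_w}+\sum_{w\in\mathcal W^t}\frac1{X_w(\lambda)},\qquad
\lambda^*=\min\{\lambda\ge1:\ G(\lambda)\le S\},
$$

with $\lambda^*=\infty$ if the set is empty. The function $G$ is continuous, nonincreasing, and eventually constant. Thus $\lambda^*$ is finite if and only if

$$
\sum_{w\in\mathcal W^s}\frac1{\eta_w}+\sum_{w\in\mathcal W^t}\frac1{\epsilon_w}\le S. \tag{4}
$$

Moreover, $F_{\boldsymbol p}(\lambda)\le G(\lambda)$, with equality whenever $\lambda\le\min_{v\in\mathcal W^s} z_v$.

**Lemma 3.** *Let $\boldsymbol p\ge0$ and $w\in\mathcal W^s$.*

1. *If $z_w\ge\lambda^*$, then $x_w(\boldsymbol p)=\eta_w$.*
2. *If $x_w(\boldsymbol p)=\eta_w$ and $z_w=\min_vz_v$, then $z_w\ge\lambda^*$.*

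*Proof.* In the first case, $z_w\ge1$ and $F_{\boldsymbol p}(z_w)\le G(z_w)\le S$, so (3) applies. In the second case, (3) gives $z_w\ge1$ and $G(z_w)=F_{\boldsymbol p}(z_w)\le S$. □

**Theorem 2.** *With moving price ranges, an NE exists if and only if (4) holds. In that case the NE and the SPE are unique, and the equilibrium prices are*

$$
p_w^*=\frac{\lambda^*}{2\eta_w^3},\qquad w\in\mathcal W^s .
$$

*Proof.* By Lemma 2, $\boldsymbol p$ is an NE if and only if every owner's price equals its ceiling.

Suppose that this is so. Then $x_w(\boldsymbol p)=\eta_w$ for all $w\in\mathcal W^s$. Lemma 3(2) gives $\min_wz_w\ge\lambda^*$, so (4) holds. Lemma 3(1) shows that no normalized ceiling exceeds $\lambda^*$. Hence $z_w=\lambda^*$ for all $w$.

Conversely, assume (4) and let $z_w=\lambda^*$ for all $w$. By Lemma 3(1), each owner sells $\eta_w$. An owner who lowers its price has the smallest normalized price, so by Lemma 3(2) it sells more than $\eta_w$. Every owner is therefore at its ceiling.

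Play in the later stages is unique, as in Theorem 1. □

**Remark 1.** The two readings agree when the constants $p_w^{\max}$ are chosen tightly. Suppose, as [10, Lemma 3] asserts, that there are constants above which each price-setting owner sells $\eta_w$ whatever the others charge. Pricing all these owners above their constants gives a feasible purchase with $x_w=\eta_w$ on $\mathcal W^s$, so (4) holds. Lemma 3(1) and the converse part of the last proof then show that the least such constant is $p_w^*$. With $p_w^{\max}=p_w^*$, Theorems 1 and 2 give the same equilibrium.

### 5.3 Algorithm Design

The equilibrium in Theorem 2 can be computed by bisection on $G$. It is also reached by the iteration of [10, Algorithm 2] with exact best responses, in which all price-setting owners respond simultaneously to the previous round.

**Theorem 3.** *Exact best-response iteration converges to the unique NE from any initial prices, both for fixed ranges under (2) and for moving ranges under (4).*

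*Proof.* With fixed ranges, one round suffices by Lemma 2.

With moving ranges, each owner moves to its ceiling. Let $z^k_w$ be the normalized prices after round $k\ge1$, and let $m_k=\min_wz_w^k$. By (3) and Lemma 3(1), $1\le z_w^k\le\lambda^*$. It therefore suffices to show that $m_k\to\lambda^*$.

Choose $w$ with $z_w^{k+1}=m_{k+1}$. Let $\boldsymbol q$ consist of the new price of $w$ and the round-$k$ prices of the others, so that $x_w(\boldsymbol q)=\eta_w$. If $m_{k+1}<m_k$, then Lemma 3(2) gives $m_{k+1}\ge\lambda^*\ge m_k$, a contradiction. Thus $m_k$ is nondecreasing and has a limit $m\in[1,\lambda^*]$.

All normalized prices in $\boldsymbol q$ are at least $m_k$, so $F_{\boldsymbol q}(m_k)=G(m_k)$. Also, $X_v(t\lambda)\le t^{1/3}X_v(\lambda)$ for $t\ge1$ and every owner $v$. Together with (3), this gives

$$
S\ \ge\ F_{\boldsymbol q}(m_{k+1})\ \ge\ (m_k/m_{k+1})^{1/3}\,G(m_k).
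$$

Letting $k\to\infty$ yields $G(m)\le S$, so $m=\lambda^*$. □

## 6 Numerical Results

Both examples below are computed exactly.

### 6.1 A Nonconcave Payoff

Take one owner of each type, both with $\alpha_w=1/4$ and budget interval $[3/4,2]$, and let $S=2$. Let $p$ be the price-setting owner's price and put $u=(2p)^{1/3}$. For $p\in[1/16,4]$, Lemma 1 gives

$$
\lambda(p)^{1/3}=\max\Big\{1,\frac{1+u}{2}\Big\},\qquad
x(p)=\max\Big\{\frac1u,\frac{1+u}{2u}\Big\}.
$$

Demand falls from $2$ to $3/4$ over this interval. At $p=1/2$, the payoff $(p-1/4)\,x(p)^2$ has left derivative $2/3$ and right derivative $5/6$. It is increasing but not concave. Theorem 2 gives $\lambda^*=27/8$ and the equilibrium price $p^*=4$.

### 6.2 Moving Ranges without an Equilibrium

Take two price-setting owners and one price-taking owner, all with budget interval $[1,2]$, and let $S=9/4$. Condition (2) holds. Every ceiling is finite by (3), because $F_{\boldsymbol p}(z_w)=1+\tfrac12+\tfrac12\le S$ once $z_w$ is large. However, the left side of (4) is $5/2>S$. By Theorem 2, there is no equilibrium with moving ranges.

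## 7 Discussions

- ***Concavity.*** The uniqueness argument in [10] relies on strict concavity of the Stage I payoffs [10, Lemma 5]. Section 6.1 shows that this can fail on the price interval in question, so we do not claim that Stage I is a concave game. Concavity in one's own price would not suffice in any case. Two players on $[0,1]$ who each receive $-(p_1-p_2)^2$ have a continuum of equilibria. Rosen's uniqueness theorem [8] assumes the stronger property of diagonal strict concavity.
- ***Price Bounds.*** An upper bound on prices is indispensable, since by Lemma 2 no best response exists on $[0,\infty)$. For moving ranges, we followed the best-response problems of [10] in not imposing $p_w\ge\alpha_w$. If that floor is added, an equilibrium must still lie at the ceilings. Under (4), $\boldsymbol p^*$ then remains the unique equilibrium when $p_w^*\ge\alpha_w$ for all $w\in\mathcal W^s$, and there is none otherwise.
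- ***Scope.*** We take the requester's utility as given and do not revisit the training bound that motivates it [10, Theorem 1]. We also do not analyze the inner gradient method [10, Algorithm 1], because Lemma 2 identifies best responses directly.

## 8 Conclusion

In the marketplace of [10], raising one's price strictly increases revenue and never increases privacy cost. With a feasible quality constraint and fixed compact price ranges, this fact gives a unique subgame perfect equilibrium at once. With ranges that move with the rivals' prices, it gives a unique equilibrium exactly when the requester can meet the quality constraint while buying the minimum from every price-setting owner.

## References

[1] G. R. Bitran and A. C. Hax. 1981. Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Management Science* 27, 431–441.

[2] L. Bo and W. Chang. 2025. Privacy data pricing: A Stackelberg game approach. arXiv:2512.18296.

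[3] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song. 2026. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018.

[4] H. Everett III. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11, 3, 399–417.

[5] R. Hu and Y. Gong. 2020. Trading data for learning: Incentive mechanism for on-device federated learning. In *Proceedings of IEEE Global Communications Conference*.

[6] A. Mas-Colell, M. D. Whinston, and J. R. Green. 1995. *Microeconomic Theory*. Oxford University Press.

[7] M. Patriksson. 2008. A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research* 185, 1, 1–46.

[8] J. B. Rosen. 1965. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 33, 3, 520–534.

[9] H. Shah-Mansouri, V. W. S. Wong, and J. Huang. 2017. An incentive framework for mobile data offloading market under price competition. *IEEE Transactions on Mobile Computing* 16, 11, 2983–2999.

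[10] P. Sun, L. Wu, Z. Wang, J. Liu, J. Luo, and W. Jin. 2024. A profit-maximizing data marketplace with differentially private federated learning under price competition. *Proc. ACM Manag. Data* 2, 4 (SIGMOD), Article 191.

[11] R. D. Yates. 1995. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications* 13, 7, 1341–1347.
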